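# The Minimax Representation Error of Outcome-adapted AutoDML under an Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-adapted automatic debiased machine learning (AutoDML) learns a compressed covariate representation from the outcomes, freezes it, and only then turns to the functional of interest. Compression shifts the estimand. This representation error is usually controlled by assuming that the representation recovers the regression function, or both nuisance functions, at a fast rate.

We show that no such rate is needed. Suppose that the outcome lies in $[0,1]$ and that the Riesz representer lies in a known class, either $N$ functions bounded by one or the unit ball of a reproducing kernel Hilbert space with kernel bounded by one. From $n$ observations, and without being told the functional, one can learn a randomized representation that carries at most $\log K$ nats about the covariates and has expected worst-case error $O(K^{-2}+\sqrt{D/n})$ over the class. Here $D=1+\log N$ or $D=1$, respectively. The regression function and the covariate distribution are arbitrary. We construct finite classes, for all $N\gtrsim 1+\log^2K$, on which this order is optimal. In particular, $\tfrac14\log_2 n+O(1)$ bits suffice for a root-$n$ error and are necessary in the worst case. The results apply to average policy effects and mean missing outcomes.

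## 1 Introduction

Many causal parameters have the form $\psi(P)=\mathbb E[\alpha(X)\gamma(X)]$, where $\gamma(x)=\mathbb E[Y\mid X=x]$ and $\alpha$ is the Riesz representer of a linear functional. AutoDML estimates them by combining estimates of the two functions (Chernozhukov, Newey and Singh, 2022).

Waagepetersen, Risom, Hansen and Lundborg (2026) proposed fitting both functions on a representation $Z=h(X)$ that is learned from the outcomes alone and passed through an information bottleneck. They proved that a permissible representation preserving the conditional mean and variance of $Y$ cannot increase the asymptotic variance. When $h$ is learned, however, their estimator is centered at a data-dependent parameter $\psi_{\hat h}(P)$.

Their Section 4.3 bounds $|\psi(P)-\psi_{\hat h}(P)|$ by a multiple of $\|\gamma(X)-\mathbb E[Y\mid Z]\|_2$, and requires this norm to be $o(n^{-1/2})$. They verify the requirement under sure screening, note that it seems hard to relax, and leave a deeper analysis open. We ask how small the representation error can be made by any learner that does not see the functional and must respect a bottleneck.

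### 1.1 Novel Contributions

Our main result, Theorem 2, gives a one-pass learner whose expected error is at most
$$
100\big(K^{-2}+\sqrt{D/n}\big),
$$
simultaneously for all Riesz representers in a bounded finite class or kernel ball. The only condition on $P$ is $Y\in[0,1]$. The representation selects one of several stratifications at random, each with at most $K$ strata. The bound is quadratic in $1/K$, and it has no term that grows with $K$.

Theorem 4 gives classes for which both terms are necessary. Proposition 5 shows that randomization is also necessary, since without it the error can be of order $K^{-3/2}$. Corollary 7 gives a root-$n$ consistent outcome-adapted estimator of a mean missing outcome with an arbitrary bounded regression function, provided a multiple of the inverse propensity score lies in the class.

### 1.2 Relations to the Literature

The representation error is an omitted variable bias. It is therefore at most
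$$
\|\gamma(X)-\mathbb E[Y\mid Z]\|_2\;\|\alpha(X)-\mathbb E[\alpha(X)\mid Z]\|_2 \tag{1}
$$
(Chernozhukov et al., 2021). Product bounds of this kind underlie the analyses of learned representations by van der Laan et al. (2023) and Aradillas Fernández et al. (2026). Clivio et al. (2026) study deconfounding scores, for which the bias of one given functional vanishes even though neither factor need vanish. We learn such a cancellation for a whole class of functionals at once.

Serving many target populations with one predictor is the universal adaptability of Kim et al. (2022), which builds on multicalibration (Hébert-Johnson et al., 2018). Partitions with small conditional covariances appear in Gopalan et al. (2022). The minimax multicalibration error for polynomially large classes is $n^{-1/3}$ up to logarithms (Collina et al., 2026).

The closest work concerns calibrated multiaccuracy. If a predictor $R\in[0,1]$ is used as the representation and $|\alpha|\le1$, the error is at most
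$$
\big|\mathbb E[\alpha(X)(Y-R)]\big|+\mathbb E\big|\mathbb E[Y\mid R]-R\big|. \tag{2}
$$
Gibbs and Tibshirani (2025) proved a lower bound of order $n^{-2/5}$ for (2) with deterministic predictors. Lu, Noarov and Roth (2026) have since determined the sample complexity for both deterministic and randomized predictors. Our construction may share ingredients with theirs, and we claim nothing new about calibration. Proposition 6 shows that neither (1) nor (2) can yield Theorem 2, whichever learner is used.

Root-$n$ estimation of $\psi$ is already possible under our assumptions by weighting on the full covariates. The new point is that this rate survives an optimally narrow bottleneck learned without the functional. The proof uses a repeated game in the manner of Blackwell (1956), as is common in multicalibration (Haghtalab, Jordan and Zhao, 2023). It also uses a correction in the spirit of the extragradient method (Korpelevich, 1976) and the statistically equivalent blocks of Tukey (1947).

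### 1.3 Organization of the Paper

Section 2 fixes the setting and Section 3 states the upper and lower bounds. Section 4 describes the learner and the resulting estimator, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Setup

We observe $n$ independent copies of $(X,Y)\sim P$, where $X\in\mathcal X\subseteq\mathbb R^d$ and $Y\in[0,1]$. A representation may use auxiliary noise $\zeta$ independent of $(X,Y)$. Appending $\zeta$ to the covariates changes neither $\gamma$ nor $\alpha$, and it makes such a representation a function of the covariates, as Waagepetersen et al. (2026) require.

**Definition 1 (Bottleneck and representation error).** Let $K\in\mathbb N$. A representation $Z=h(X,\zeta)$ has *bottleneck* $K$ if its mutual information with $X$ satisfies $I(X;Z)\le\log K$. Its *representation error* for $\alpha$ is
$$
\Delta_P(h,\alpha)=\mathbb E\big[\alpha(X)\{\gamma(X)-\mathbb E[Y\mid Z]\}\big]=\mathbb E\big[\mathrm{Cov}(\alpha(X),\gamma(X)\mid Z)\big].
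$$

For a learned map $\hat h$, these quantities refer to a fresh observation with $\hat h$ held fixed.

**Example 1 (Average policy effect).** Let $\psi(P)=\int\gamma\,d(G_1-G_0)$ for two covariate distributions $G_0,G_1$, and let $\alpha=d(G_1-G_0)/dP_X$. Give the noise the same law under both policies. Replacing $\gamma$ by $\mathbb E[Y\mid Z]$ defines $\psi_h(P)$, and $\psi(P)-\psi_h(P)=\Delta_P(h,\alpha)$.

**Example 2 (Mean missing outcome).** Suppose that $Y$ is observed only when $U=1$, and let $\pi(x)=\mathbb P(U=1\mid X=x)>0$. Outcome regression uses the complete cases, so let $P$ be the law of $(X,Y)$ given $U=1$. The target is the mean of $\gamma(X)$ in the whole population. Adjusting for $(U,h(X,\zeta))$ gives
$$
\psi-\psi_h=\mathbb P(U=1)\,\Delta_P(h,1/\pi).
$$
An average treatment effect is a difference of two such functionals, each with its own representation.

**Assumption 1.** The class $\mathcal A$ of Riesz representers is one of the following.

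- (F) A finite set of measurable functions $\mathcal X\to[-1,1]$. Then $D=1+\log|\mathcal A|$.
- (H) The unit ball of a separable reproducing kernel Hilbert space whose measurable kernel satisfies $k(x,x)\le1$. Then $D=1$.

After rescaling, (H) includes Sobolev balls on $[0,1]^d$ of smoothness greater than $d/2$.

A learner is *outcome-only* if it uses the sample, $\mathcal A$, $K$ and its own randomness, but is not told which $\alpha\in\mathcal A$ is of interest.

## 3 The Minimax Representation Error

**Theorem 2.** *Under Assumption 1, for all $n,K\in\mathbb N$ there is an outcome-only learner whose output $\hat h$ has bottleneck $K$ and satisfies*
$$
\mathbb E\sup_{\alpha\in\mathcal A}|\Delta_P(\hat h,\alpha)|\le\varepsilon_{n,K}:=100\Big(K^{-2}+\sqrt{D/n}\Big)
$$
*for every distribution $P$ on $\mathcal X\times[0,1]$.*

When $\gamma$ can be approximated using $\mathcal A$, the same representation also predicts the outcome well.

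**Corollary 3.** *Let $g=c+r\alpha$, where $c\in\mathbb R$, $r\ge0$ and $\alpha$ lies in the convex hull of $\mathcal A\cup-\mathcal A$. The representation in Theorem 2 satisfies*
$$
\mathbb E\|\gamma(X)-\mathbb E[Y\mid Z]\|_2^2\le\|\gamma-g\|_2^2+2r\varepsilon_{n,K}.
$$

Thus, if the kernel space is dense in $L^2(P_X)$ and $n,K\to\infty$, the representation asymptotically preserves the regression function.

### 3.1 Lower Bounds

Let $X=(X_0,X_1,\dots,X_N)$ be uniform on $[0,1]\times\{-1,1\}^N$. Let $\mathcal A_N$ consist of $\alpha_0(x)=2x_0-1$ and $\alpha_j(x)=x_j$ for $1\le j\le N$. Each $\alpha_j$ represents the policy effect with $dG_1=(1+\alpha_j)\,dP_X$ and $G_0=P_X$.

**Theorem 4.** *Consider this covariate distribution.*

*(a) If $\gamma(x)=x_0$, every representation with bottleneck $K$ has $\Delta_P(h,\alpha_0)\ge1/(9K^2)$.*

*(b) Let $N\ge16\max\{1,(\log K)^2\}$. For every outcome-only learner with bottleneck $K$, there are a binary outcome distribution and an $\alpha\in\mathcal A_N$ such that*
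$$
\mathbb E|\Delta_P(\hat h,\alpha)|\ge\frac18\min\Big\{\frac12,\sqrt{\frac{\log N}{32n}}\Big\}.
$$

For $N$ as in (b), Theorems 2 and 4 give, up to universal constants,
$$
\inf_{\hat h}\sup_P\mathbb E\sup_{\alpha\in\mathcal A_N}|\Delta_P(\hat h,\alpha)|\asymp K^{-2}+\min\Big\{1,\sqrt{\frac{\log N}{n}}\Big\},
$$
where the infimum is over outcome-only learners with bottleneck $K$.

Part (a) holds even if $P$ and the functional are known. An oracle therefore needs $K\gtrsim n^{1/4}$ for a root-$n$ error in this example. For a fixed class, Theorem 2 achieves that error with the same order of $K$ while knowing neither.

**Proposition 5.** *For every $K$, there are a distribution $P$ with finitely supported covariates and a class of fewer than $4K$ functions bounded by one with the following property. Every noise-free representation $Z=h(X)$ with bottleneck $K$ has $\max_\alpha|\Delta_P(h,\alpha)|\ge K^{-3/2}/8$.*

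### 3.2 Relationship to Existing Bounds

**Proposition 6.** *Let the covariates be as in Theorem 4.*

*(a) Let $N\ge\max\{4\log K,\log_2(8n)\}$. For every outcome-only learner with bottleneck $K$, there is a $P$ for which the expected maximum of (1) over $\mathcal A_N$ is at least $1/23$.*

*(b) For every learner of a possibly randomized predictor $R$, there is a $P$ for which the expectation of (2) with $\alpha=\alpha_0$ is at least $cn^{-2/5}$. Here $c>0$ is universal.*

Part (b) is a randomized version of the bound of Gibbs and Tibshirani (2025); see also Lu, Noarov and Roth (2026). We prove it only to make the comparison self-contained.

For an illustration of (a), take $K=\lceil n^{1/4}\rceil$ and $N=\lceil\log_2(8n)\rceil$. In the worst case, no learner makes the product bound tend to zero. The actual error of the learner in Theorem 2 is $O(\sqrt{\log\log n/n})$.

## 4 Learning the Representation

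The learner builds stratifications $h_1,\dots,h_T$ of $(X,\xi)$, where $\xi$ is uniform noise on $[0,1]$ that breaks ties. Its output is
$$
Z=(J,\,h_J(X,\xi)),
$$
with $J$ independent and uniform on $\{1,\dots,T\}$. If each $h_t$ has at most $K$ strata, then $I(X;Z)\le\log K$.

In round $t$, a function $a_t$ points toward the Riesz representers for which bias has accumulated. It is computed from signed measures $\hat\nu_1,\dots,\hat\nu_{t-1}$ that record the earlier residuals. For a signed measure $\nu$ and a positive semidefinite kernel $k$, write
$$
\nu(\phi)=\int\phi\,d\nu,\qquad (k\nu)(x)=\int k(x,x')\,d\nu(x'),\qquad\|\nu\|_k^2=\nu(k\nu).
$$
We use the following standard *online rule* (Freund and Schapire, 1997; Zinkevich, 2003).

- In case (F), put probabilities $w_t(\alpha)\propto\exp\{\frac14\sum_{s<t}\hat\nu_s(\alpha)\}$ on $\mathcal A\cup-\mathcal A$. Set $a_t=\sum_\alpha w_t(\alpha)\alpha$ and $k_t(x,x')=\sum_\alpha w_t(\alpha)\alpha(x)\alpha(x')$.
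- In case (H), set $k_t=k$ and $a_1=0$. Let $a_{t+1}$ be the projection of $a_t+\frac14k\hat\nu_t$ onto $\mathcal A$.

In both cases, $|a_t|\le1$ and $k_t(x,x)\le1$.

**Algorithm 1.** Choose positive integers $M,B,T$ with $B\equiv2\pmod 3$ and $2BT\le n$. Divide $[-1,3]$ into $M$ bins of equal length. Give each observation its own $\xi$, and set $p_1\equiv\frac12$. For $t=1,\dots,T$:

1. Compute $a_t$ and $k_t$, and define the score $F_t(x,\xi)=a_t(x)+p_t(x,\xi)+\xi/M$.
2. Sort the scores of $B$ new observations. Call those of ranks $3,6,\dots,B-2$ *candidates*. In each bin, keep the smallest and the largest candidate as cut points. Let $h_t(x,\xi)$ label the interval between cut points that contains $F_t(x,\xi)$, including the two end intervals.
3. Discard the observations at the cut points. In each stratum $z$, let $X_z^*$ be the covariate of the observation with the smallest sample index. Let $\bar Y_z$ be the mean outcome of the others.
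4. With $B$ further observations, form
$$
\hat\nu_t=\frac1B\sum_{i=1}^B\big(Y_i-\bar Y_{h_t(X_i,\xi_i)}\big)\delta_{X_i}.
$$
5. Set $g_t=a_t+k_t\hat\nu_t$ and $d_t(x,\xi)=g_t(x)-g_t(X^*_{h_t(x,\xi)})$. Let $p_{t+1}$ be $p_t+d_t/8$, truncated to $[0,1]$.

Each $h_t$ has at most $2M+1$ strata. Stratifying on $a_t$ alone would bound the bias in direction $a_t$ only to first order in the bin width. Stratifying on $a_t+p_t$ makes the conditional covariance of $a_t$ and $p_t$ at most second order. If the covariance of $a_t$ and $\gamma$ is much larger than that, Step 5 moves $p_t$ closer to $\gamma$, and the total amount of such progress is bounded. Cutting at order statistics makes all stratum means exactly unbiased, which avoids a cost in $K$.

### 4.1 The Resulting AutoDML Estimator

Consider Example 2, and suppose that $\delta/\pi\in\mathcal A$ for a known $\delta\in(0,1]$. This implies $\pi\ge\delta$. Take three independent samples of sizes $n$, $n$ and $\ell$.

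Apply Theorem 2 to the complete cases of the first sample, with $K=\lceil(n/D)^{1/4}\rceil$. Evaluate every $h_t$ on the whole second sample. For $z=(t,j)$, let $\hat\gamma(z)$ be the mean observed outcome in stratum $j$ of $h_t$. Let $\hat\pi(z)$ be the larger of $\delta$ and the fraction of observed outcomes there. Empty averages are zero. On the third sample, draw independent noise for each unit, and let $\hat\psi$ and $\hat V$ be the empirical mean and variance of
$$
\hat\gamma(Z_i)+\frac{U_i}{\hat\pi(Z_i)}\{Y_i-\hat\gamma(Z_i)\}. \tag{3}
$$

**Corollary 7.** *Under Assumption 1 and the conditions above,*
$$
\mathbb E|\hat\psi-\psi|\le C_\delta\big(\sqrt{D/n}+\ell^{-1/2}\big),
$$
*where $C_\delta$ depends only on $\delta$. Suppose also that $\mathrm{Var}(Y\mid X,U=1)\ge\sigma^2>0$, with $\delta$ and $\sigma$ fixed, and that $\ell\to\infty$ and $\ell D/n\to0$. Then $(\hat V/\ell)^{-1/2}(\hat\psi-\psi)$ converges in distribution to $\mathcal N(0,1)$, uniformly over all such distributions.*

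## 5 Discussion

A frozen representation can have root-$n$ error without recovering either nuisance function. Three limitations remain.

- **Efficiency.** We do not claim that Algorithm 1 attains the variance of the best outcome-adapted representation, and the normal limit above needs a smaller evaluation sample. Some tradeoff is unavoidable, by the usual superefficiency argument. If $Y$ is binary with $\gamma=\frac12+t\alpha$, then $\Delta_P(h,\alpha)=t\,\mathbb E\,\mathrm{Var}(\alpha(X)\mid Z)$. At $t=0$, the variance gain is $\frac14\mathbb E\,\mathrm{Var}(\alpha(X)\mid Z)$. The sample laws at $t=0$ and $t=n^{-1/2}$ are mutually contiguous. A uniformly $o(n^{-1/2})$ error therefore forces the gain at $t=0$ to vanish.
- **The index $J$.** It carries no information about $X$, but it lets $Z$ take up to $TK$ values. We do not know whether a randomized representation with $K$ values in total can achieve the same rate.
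- **Neural networks.** The lower bounds apply to any network satisfying the stated information constraint. The upper bound concerns Algorithm 1, and gives no guarantee for a network trained by least squares.

## Appendix A. Proofs

For a fixed representation or stratification $Z$, let $Lf=f-\mathbb E[f\mid Z]$ and $Q(f)=\|Lf\|^2$. Norms and inner products without subscripts are in $L^2$ of the covariates and noise. The operator $L$ is an orthogonal projection, and $\Delta_P(h,\alpha)=\langle\alpha,L\gamma\rangle$.

### A.1 Auxiliary Results

**Lemma A.1.** *Apply the online rule to any signed measures $\nu_1,\dots,\nu_T$ of total variation at most $4$. Then*
$$
\sup_{\alpha\in\mathcal A}\Big|\sum_t\nu_t(\alpha)\Big|\le4D+\sum_t\Big\{\nu_t(a_t)+\tfrac14\|\nu_t\|_{k_t}^2\Big\}.
$$

**Proof.** In case (F), the inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$
\log\sum_\alpha w_t(\alpha)e^{\nu_t(\alpha)/4}\le\tfrac14\nu_t(a_t)+\tfrac1{16}\|\nu_t\|_{k_t}^2.
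$$
For every $\alpha\in\mathcal A\cup-\mathcal A$, the left sides telescope to at least $\frac14\sum_t\nu_t(\alpha)-\log(2|\mathcal A|)$.

In case (H), for $\alpha\in\mathcal A=-\mathcal A$,
$$
\|a_{t+1}-\alpha\|_{\mathcal H}^2\le\|a_t-\alpha\|_{\mathcal H}^2+\tfrac12\nu_t(a_t-\alpha)+\tfrac1{16}\|\nu_t\|_k^2,
$$
where $\|\cdot\|_{\mathcal H}$ is the Hilbert space norm. Summing over $t$ proves the claim. ∎

**Lemma A.2.** *Apply Step 2 to a fixed score $F\in[-1,3]$ with a continuous distribution. Let $q_z$ be the population probability of stratum $z$, and $n_z\ge2$ the number of batch observations in its interior.*

*(i) Given the values and ranks of the cut points, the interior observations, listed by sample index within each stratum, are independent. Those in stratum $z$ have the law of $(X,\xi,Y)$ conditioned on that stratum.*

*(ii) $\mathbb E\sum_zq_z^2/(n_z-1)\le6/B$.*

*(iii) $\mathbb E\,Q(F)\le4/M^2+24/B$.*

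**Proof.** For a fixed set $\mathcal R$ of ranks, (i) is the standard conditional distribution of a sample given the order statistics with those ranks. It suffices to show that the event that Step 2 keeps exactly $\mathcal R$ depends only on these order statistics. If there are no candidates, this is trivial. Otherwise, the event occurs exactly when:

- $\mathcal R$ contains the first and last candidate ranks;
- consecutive elements of $\mathcal R$ that differ by more than $3$ have their values in the same bin;
- no bin contains three of the values.

These conditions are clearly necessary. Conversely, the first two imply that no omitted candidate is extreme in its bin. The third then implies that every retained candidate is extreme. This proves (i).

For (ii), transform the scores to uniform variables. The $B+1$ spacings have expected sum of squares $2/(B+2)$. Each $q_z$ is a sum of $n_z+1$ spacings. Apply Cauchy–Schwarz and $(n_z+1)/(n_z-1)\le3$.

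For (iii), call the intervals into which all the candidates divide $[-1,3]$ *blocks*. Every stratum either lies in one bin or is a single block. Strata of the first kind contribute at most $4/M^2$ to $Q(F)$ in total. A block of probability $q$ and length $\lambda\le4$ contributes at most $q\lambda^2/4\le q\lambda$. Hence
$$
Q(F)\le4/M^2+\int_{-1}^3q(u)\,du,
$$
where $q(u)$ is the probability of the block containing $u$.

That block ends no later than the third batch score above $u$, or at $3$ if there is no such score. The probability between $u$ and this point has expectation at most $3/(B+1)$. To see this, transform to uniform variables and wrap them around a circle starting at the image of $u$. The same holds below $u$. Thus $\mathbb E\,q(u)\le6/B$, which proves (iii). ∎

### A.2 Proofs of the Upper Bounds

**Proof of Theorem 2.** By induction, $p_t(x,\cdot)$ takes finitely many values for each $x$. Hence $F_t$ has a continuous distribution given the past, and Lemma A.2 applies.

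Let $\mathcal G_t$ be generated by the earlier rounds and by the values and ranks of the cut points in round $t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. Let $L_t,Q_t$ correspond to $h_t$, and define a signed measure on $\mathcal X$ by $\nu_t(\phi)=\langle\phi,L_t\gamma\rangle$. Then
$$
\Delta_P(\hat h,\alpha)=\frac1T\sum_t\nu_t(\alpha).
$$
Both $\nu_t$ and $\hat\nu_t$ have total variation at most one.

*Sampling and discretization errors.* Lemma A.2(i) gives $\mathbb E_t\hat\nu_t=\nu_t$. For every $\mathcal G_t$-measurable kernel $\kappa$ with $\kappa(x,x)\le1$, we claim that
$$
\mathbb E_t\|\hat\nu_t-\nu_t\|_\kappa^2\le v_t:=\frac1B+\sum_z\frac{q_z^2}{4(n_z-1)},\qquad\mathbb E\,v_t\le\frac3B. \tag{A1}
$$
Condition also on the $\bar Y_z$. Then $\hat\nu_t$ is an average of $B$ independent terms of norm at most one, so its variance is at most $1/B$. Its mean differs from $\nu_t$ by
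$$
-\sum_zq_z(\bar Y_z-\mathbb E_t\bar Y_z)\mu_z,
$$
where $\mu_z$ is the law of $X$ in stratum $z$ and $\|\mu_z\|_\kappa\le1$. Given $\mathcal G_t$, the $\bar Y_z$ are independent with variances at most $1/\{4(n_z-1)\}$. Together with Lemma A.2(ii), this proves (A1).

Since $a_t+p_t=F_t-\xi/M$, Lemma A.2(iii) also gives
$$
\mathbb E\,Q_t(a_t+p_t)\le2\,\mathbb E\,Q_t(F_t)+\frac1{6M^2}\le\frac9{M^2}+\frac{48}B. \tag{A2}
$$

*Progress in one round.* Put $u_t=k_t\nu_t$, $s_t=\|\nu_t\|_{k_t}^2$ and $e_t=\|\gamma-p_t\|^2$. For every signed measure $\nu$, we have $|k_t\nu|\le\|\nu\|_{k_t}$ pointwise. Also, $\mathbb E_t\|\hat\nu_t\|_{k_t}^2\le s_t+v_t$.

Given $\mathcal G_t$, the points $X_z^*$ have laws $\mu_z$ and are independent of $g_t$. Therefore
$$
\mathbb E_t\,d_t=L_t(a_t+u_t),\qquad
\mathbb E_t\|d_t\|^2=2\,\mathbb E_tQ_t(g_t)\le4\{Q_t(a_t)+s_t+v_t\}.
$$
Truncation to $[0,1]$ cannot increase the distance to $\gamma$. Expanding $\|\gamma-p_t-d_t/8\|^2$ thus yields
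$$
4(e_t-\mathbb E_te_{t+1})\ge\langle L_t(a_t+u_t),\gamma-p_t\rangle-\tfrac14\{Q_t(a_t)+s_t+v_t\}.
$$
The three parts of the inner product satisfy
$$
\begin{aligned}
\langle L_t(a_t+u_t),\gamma\rangle&=\nu_t(a_t)+s_t,\\
\langle L_ta_t,p_t\rangle&=\tfrac12\{Q_t(a_t+p_t)-Q_t(a_t)-Q_t(p_t)\},\\
\langle L_tu_t,p_t\rangle&=\langle u_t,L_tp_t\rangle\le\tfrac12\{s_t+Q_t(p_t)\}.
\end{aligned}
$$
The terms in $Q_t(p_t)$ cancel, leaving
$$
4(e_t-\mathbb E_te_{t+1})\ge\nu_t(a_t)+\tfrac14s_t+\tfrac14Q_t(a_t)-\tfrac12Q_t(a_t+p_t)-\tfrac14v_t.
$$
Consequently,
$$
\mathbb E_t\Big[\hat\nu_t(a_t)+\tfrac14\|\hat\nu_t\|_{k_t}^2\Big]\le4(e_t-\mathbb E_te_{t+1})+\tfrac12Q_t(a_t+p_t)+\tfrac12v_t. \tag{A3}
$$

*Summation.* Take expectations in (A3), sum over $t$, and use $e_1\le\frac14$. By Lemma A.1, (A1) and (A2),
$$
\mathbb E\sup_\alpha\Big|\sum_t\hat\nu_t(\alpha)\Big|\le4D+1+T\Big(\frac5{M^2}+\frac{26}B\Big).
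$$
Next, apply Lemma A.1 to the sequence $\nu_t-\hat\nu_t$, following the auxiliary-sequence argument of Nemirovski et al. (2009). The function and kernel that the rule produces in round $t$ depend only on earlier rounds. The linear terms therefore have mean zero, and (A1) gives
$$
\mathbb E\sup_\alpha\Big|\sum_t(\nu_t-\hat\nu_t)(\alpha)\Big|\le4D+\frac{3T}{4B}.
$$
Adding the two bounds, we obtain
$$
\mathbb E\sup_\alpha|\Delta_P(\hat h,\alpha)|\le\frac{9D}T+\frac5{M^2}+\frac{27}B. \tag{A4}
$$

*Choice of parameters.* If $K\le2$ or $n<16D$, a constant representation suffices, because $|\Delta_P|\le1$. Otherwise take $M=\lfloor(K-1)/2\rfloor\ge K/4$. Choose $B\equiv2\pmod3$ with $\sqrt{n/D}\le B<\sqrt{n/D}+3$, and let $T=\lfloor n/(2B)\rfloor$. Then $B\le2\sqrt{n/D}$ and $T\ge\sqrt{nD}/8$. The right side of (A4) is at most $80K^{-2}+99\sqrt{D/n}$. ∎

**Proof of Corollary 3.** Since $L\gamma$ has mean zero,
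$$
Q(\gamma)=\langle g,L\gamma\rangle+\langle\gamma-g,L\gamma\rangle\le r\sup_{\alpha\in\mathcal A}|\Delta_P(\hat h,\alpha)|+\tfrac12\|\gamma-g\|^2+\tfrac12Q(\gamma).
$$
Rearrange and take expectations. ∎

### A.3 Proofs for Sections 3.1 and 3.2

**Proof of Theorem 4.** (a) The variable $X_0$ has differential entropy zero. The Gaussian maximum entropy inequality gives
$$
\log K\ge I(X_0;Z)\ge-\tfrac12\log\{2\pi e\,Q(X_0)\}.
$$
Thus $\Delta_P(h,\alpha_0)=2Q(X_0)\ge1/(\pi eK^2)\ge1/(9K^2)$.

(b) For $j\ge1$, let $r_j=\|\mathbb E[X_j\mid Z]\|^2=1-Q(X_j)$. Pinsker's inequality and independence of the coordinates give
$$
\sum_{j=1}^Nr_j\le2\sum_{j=1}^NI(X_j;Z)\le2\log K. \tag{A5}
$$
Hence $\Lambda=\{j:r_j>\frac12\}$ has at most $4\log K\le\sqrt N$ elements. This set is determined by $\hat h$, since the covariate distribution is fixed.

Let $\epsilon=\min\{\frac12,\sqrt{\log N/(32n)}\}$. Let $P_j$ have binary outcomes with $\gamma(x)=\frac12+\epsilon x_j$, and let $P_0$ have $\gamma\equiv\frac12$. Then $\Delta_{P_j}(\hat h,\alpha_j)=\epsilon(1-r_j)$ and $\mathrm{KL}(P_j^n\|P_0^n)\le4n\epsilon^2$.

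Draw $j$ uniformly, and let $p$ be the probability that $j\in\Lambda$ when the sample comes from $P_j$. If the sample instead comes from $P_0$, this probability is at most $N^{-1/2}$. Data processing gives
$$
\tfrac12p\log N-\log2\le4n\epsilon^2\le\tfrac18\log N.
$$
Since $N\ge16$, we have $p\le\frac34$. With probability at least $\frac14$, the error is therefore at least $\epsilon/2$. ∎

**Proof of Proposition 5.** Choose a power of two $m\in[2K,4K)$. Let $X$ be uniform on $\{1/m,\dots,1\}$, let $\gamma(x)=x$, and take the nonconstant Walsh functions as the class.

Let $S$ be the size of the stratum containing $X$. Then $I(X;Z)=\log m-\mathbb E\log S$, so Jensen's inequality gives $\mathbb ES^2\ge(m/K)^2$. A uniform distribution on $S$ distinct grid points has variance at least $(S^2-1)/(12m^2)$. Therefore $Q(\gamma)\ge1/(16K^2)$. By Parseval's identity, $\sum_\alpha\Delta_P(h,\alpha)^2=Q(\gamma)$, and the sum has fewer than $4K$ terms. ∎

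**Proof of Proposition 6.** (a) By (A5), some $j\ge1$ has $Q(X_j)\ge\frac12$. Let $S=(X_1,\dots,X_N)$, and let $S'$ be a conditionally independent copy given $Z$. Then $\mathbb P(S\ne S')\ge Q(X_j)/2\ge\frac14$.

Draw $\gamma$ by assigning independent fair bits to the $2^N$ sign vectors, and set $Y=\gamma(S)$. A fresh $S$ appears in the training sample with probability at most $n2^{-N}\le\frac18$. If it does not appear and $S\ne S'$, then $\gamma(S)\ne\gamma(S')$ with posterior probability $\frac12$.

Since $Q(\gamma)=\frac12\mathbb E\{\gamma(S)-\gamma(S')\}^2$, its average over the prior and the sample is at least $1/32$. Moreover $Q(\gamma)\le\frac14$, so $\sqrt{Q(\gamma)}\ge2Q(\gamma)$. The average maximum of (1) is thus at least $1/(16\sqrt2)>1/23$.

(b) Put $m=\lceil n^{1/5}\rceil$, $\epsilon=(384m)^{-2}$ and $g(x)=\frac14+\frac x2$. For $\theta\in\{-1,1\}^m$, let $b_\theta$ be the symmetric tent of signed height $\theta_j$ on the $j$th of $m$ equal subintervals of $[0,1]$, and zero outside $[0,1]$. It is $2m$-Lipschitz, and $\int b_\tau b_\theta=\tau\cdot\theta/(3m)$. Take binary outcomes with $\gamma(x)=g(x_0)+\epsilon b_\theta(x_0)$.

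Suppose that (2) is at most $\epsilon/48$. With $Z=R$, we have $\Delta_P(R,\alpha_0)\ge4Q(g)-\epsilon$, so $Q(g)\le\epsilon/2$. It follows that
$$
\mathbb E|R-g(X_0)|\le\epsilon/48+\sqrt{\epsilon/2}+\epsilon\le2\sqrt\epsilon.
$$
The quantity $H(\tau)=\mathbb E[b_\tau(g^{-1}(R))\{R-g(X_0)\}]$ is determined by the learned predictor. Write $R-g=(R-\gamma)+\epsilon b_\theta$. The second term of (2) and the Lipschitz bound give
$$
\Big|H(\tau)-\frac{\epsilon\,\tau\cdot\theta}{3m}\Big|\le\frac\epsilon{48}+8m\epsilon^{3/2}=\frac\epsilon{24}.
$$
A maximizer of $H$ therefore has at most $m/8$ incorrect signs.

On the other hand, two sample laws that differ in one sign have Kullback–Leibler divergence at most $25n\epsilon^2/m<\frac12$. By Assouad's lemma, every estimator has on average at least $m/4$ incorrect signs under the uniform prior. So (2) exceeds $\epsilon/48$ with probability at least $\frac18$. ∎

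### A.4 Proof for Section 4.1

**Proof of Corollary 7.** We use that $\mathbb E(S+1)^{-1}\le1/(nq)$ for $S\sim\mathrm{Bin}(n,q)$. Conditioning on the number of complete cases in the first sample, Theorem 2 and Example 2 give $\mathbb E|\psi_{\hat h}-\psi|\le C_\delta\sqrt{D/n}$.

An average of $S$ independent, identically distributed variables in $[0,1]$ has mean-square error at most $1/(S+1)$, also when $S=0$. Let $\gamma_h(z)$ and $\pi_h(z)\ge\delta$ be the population versions of $\hat\gamma(z)$ and $\hat\pi(z)$. Summing over the strata of each $h_t$ and averaging over $t$ gives
$$
\mathbb E\|\hat\gamma-\gamma_h\|^2\le\frac K{n\delta},\qquad\mathbb E\|\hat\pi-\pi_h\|^2\le\frac Kn,
$$
with norms taken in the whole population.

Given the first two samples, the terms (3) are independent, identically distributed and bounded by $1+1/\delta$. Their mean is
$$
\psi_{\hat h}+\mathbb E\big[(\gamma_h-\hat\gamma)(\pi_h-\hat\pi)/\hat\pi\big].
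$$
By Cauchy–Schwarz, the second term has expected absolute value at most $\delta^{-3/2}K/n\le2\delta^{-3/2}\sqrt{D/n}$. This proves the risk bound.

Under the additional conditions, the conditional variance of (3) is at least $\delta\sigma^2$. The Berry–Esseen theorem gives a uniform normal approximation around the conditional mean. Chebyshev's inequality shows that $\hat V$ estimates the conditional variance uniformly consistently. Finally, $\sqrt\ell$ times the difference between the conditional mean and $\psi$ tends to zero uniformly in $L^1$, because $\ell D/n\to0$. ∎
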